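\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{setspace,amsmath,amssymb,amsthm,sectsty}
\usepackage[round]{natbib}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{spacing}{1.2}

\title{Ex-post implementation with interdependent values beyond quasi-linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which allocation rules of a single object auction are ex-post implementable when agents may be risk averse. Signal spaces are arbitrary, and values are interdependent and bounded in own signal. Utility for money is known, concave, strictly increasing and unbounded above. Payments are unrestricted in size and sign, and may be random and depend on who wins. A rule is implementable if and only if it satisfies {\sl discounted monotonicity (DM)}, which lets the probability of winning fall as the value rises, by a factor set by the extreme marginal utilities. Linear utility gives the eventual monotonicity theorem of Goyal and Narayanan. For finite signal spaces, and up to arbitrarily small changes in the allocation probabilities, we also identify all unbounded, continuous, strictly increasing utilities for which implementability can be checked on pairs of signals.
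\end{abstract}

\section{Introduction}

We consider the sale of one object to $n$ agents. Agent $i$ observes a signal $s_i$, and the object is worth $v_i(s_1,\ldots,s_n)$ to her. \citet{GN} identify the ex-post implementable allocation rules when preferences are quasi-linear, signals lie in an interval, and $v_i$ is continuous, convex and non-decreasing in $s_i$. Their condition, eventual monotonicity, says that a change of signal which strictly raises an agent's value cannot lower her probability of winning. We answer the same question without quasi-linearity. Each agent may have any known utility for money that is concave, strictly increasing and unbounded above. Signal spaces are arbitrary, and $v_i$ need only be bounded in $s_i$. Theorem \ref{main} shows that a rule is ex-post implementable if and only if it satisfies a condition we call {\sl discounted monotonicity (DM)}.

To describe the condition, let $\kappa_i\in[0,1]$ be the infimum of agent $i$'s marginal utility divided by its supremum. Apart from boundary cases, which the definition settles exactly, DM requires
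\begin{equation}\label{kappa}
v_i(r_i,s_{-i})<v_i(s_i,s_{-i})\quad\Longrightarrow\quad \kappa_i\,q_i(r_i,s_{-i})\le q_i(s_i,s_{-i}),
\end{equation}
where $q_i$ is her probability of winning. The discount arises because incentives depend on the probability of winning multiplied by the winner's marginal utility. The seller can move that marginal utility through the winner's payment and compensate the agent when she loses. Risk neutrality is the case $\kappa_i=1$, in which DM becomes eventual monotonicity under the assumptions of Goyal and Narayanan.

We then ask how far a characterization by pairs of signals can go. Here signal spaces are finite, and we allow arbitrarily small changes in the allocation probabilities. Theorem \ref{general} gives a necessary and sufficient condition for pairs to suffice under general expected utility preferences, subject to a non-degeneracy assumption. Theorem \ref{frontier} needs no such assumption and covers every unbounded, continuous, strictly increasing utility for money. Pairs suffice exactly when the ratio of the least to the greatest utility gain from $\delta$ extra units of money does not depend on $\delta$. Whenever they do, the characterization is \eqref{kappa}.

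As an application, in the setting of Theorem \ref{main} with a common $\kappa$ and non-negative values, the share of the highest value that can be guaranteed at every profile has supremum $1/(1+(n-1)\kappa)$. Like Goyal and Narayanan, we put no bound on transfers. Our mechanisms may use large payments and subsidies, and we make no claim about revenue.

{\bf Relation to the literature.} With quasi-linear preferences, the monotonicity characterization of \citet{Myerson} was carried to interdependent values by \citet{RT}. \citet[Lemma 2.2]{LMX} show, for finite signal spaces and positive but otherwise arbitrary values, that a rule is implementable exactly when it is monotone in the value. For general signal spaces this follows from the cyclical monotonicity theorem of \citet{Rochet}. We therefore claim nothing new for $\kappa_i=1$.

Auctions with risk averse buyers and separate payments for winners and losers go back to \citet{Matthews} and \citet{MR}, who maximize revenue. \citet{NS}, \citet{KMS} and \citet{TH} study implementation without quasi-linearity when each outcome carries one transfer. To fit our problem into that format, the winner's payment must be made part of the outcome, which leaves open for which probabilities of winning suitable payments exist. Our Theorems \ref{general} and \ref{frontier} are in the spirit of \citet{SY}, \citet{ABHM} and \citet{CFMT}, who ask when pairwise monotonicity suffices with quasi-linear preferences over several alternatives.

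The nearest precedent for the discount is \citet{FHH}. For utility that is linear up to a cap and then flat, they characterize incentive compatibility among mechanisms that use two particular prices. Their Example 3.1 shows that the allocation rule need not be monotone. So it is known that risk aversion can break monotonicity. What we add is the exact condition that replaces it.

Section 2 sets up the model. Section 3 contains the characterization and two extensions, and Section 4 treats general preferences. Section 5 gives the application. Proofs are in the appendix.

\section{Model}

Agent $i\in N=\{1,\ldots,n\}$ has a signal in a non-empty set $S_i$, and $S=\prod_i S_i$. Her value $v_i:S\to\R$ is bounded in $s_i$ for each $s_{-i}$. Given $s_{-i}$, we write $r_i\prec s_i$ if $v_i(r_i,s_{-i})<v_i(s_i,s_{-i})$.

If she pays $t$, her utility is $u_i(v_i(s)-t)$ when she wins and $u_i(-t)$ when she loses. She maximizes expected utility. Unless we say otherwise, $u_i:\R\to\R$ is known to the seller and is concave, strictly increasing and unbounded above. It is then onto $\R$. Let $D_i$ be the set of all supergradients of $u_i$ at all points, and put
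\[
m_i=\inf D_i,\qquad M_i=\sup D_i,\qquad \kappa_i=m_i/M_i.
\]
We allow $M_i=\infty$, with the conventions $m_i/\infty=0$ and $\infty\cdot0=0$. The set $D_i\subseteq(0,\infty)$ is an interval, since $u_i(x)-dx$ attains a maximum whenever $m_i<d<M_i$. Hence it contains every difference quotient of $u_i$.

An allocation rule is a map $q:S\to[0,1]^n$ with $\sum_i q_i\le1$. A mechanism $(q,a,b)$ also specifies, for each $i$ and each reported profile $s$, a payment $a_i(s)$ due if $i$ wins and a payment $b_i(s)$ due if she loses. Both are lotteries over $\R$. All lotteries in this paper have finite support. At the true profile $s$, agent $i$'s payoff from reporting $r_i$ is
\[
U_i(r_i;s)=q_i(r_i,s_{-i})\,\E u_i\bigl(v_i(s)-a_i(r_i,s_{-i})\bigr)+\bigl(1-q_i(r_i,s_{-i})\bigr)\,\E u_i\bigl(-b_i(r_i,s_{-i})\bigr).
\]

\begin{definition}
A mechanism is \textbf{ex-post incentive compatible (EPIC)} if $U_i(s_i;s)\ge U_i(r_i;s)$ for all $i$, $s$ and $r_i$. It is \textbf{ex-post individually rational (EPIR)} if $U_i(s_i;s)\ge u_i(0)$ for all $i$ and $s$. An allocation rule is \textbf{ex-post implementable} if it belongs to an EPIC mechanism.
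\end{definition}

When $u_i$ is linear only the expected payment matters, so these are the definitions of \citet{GN}.

\section{Discounted monotonicity and ex-post implementation}

Our condition asks that each signal be assigned one marginal utility that is compatible with all lower and all higher signals.

\begin{definition}
The rule $q$ satisfies \textbf{discounted monotonicity (DM)} if for all $i$, $s_{-i}$ and $s_i$ there is $d\in D_i$ such that
\begin{align*}
m_i\,q_i(r_i,s_{-i})&\le d\,q_i(s_i,s_{-i})&&\text{for all }r_i\prec s_i,\\
d\,q_i(s_i,s_{-i})&\le M_i\,q_i(r_i,s_{-i})&&\text{for all }r_i\succ s_i.
\end{align*}
\end{definition}

\begin{theorem}\label{main}
Let each $u_i$ be concave, strictly increasing and unbounded above, and let each $v_i$ be bounded in own signal. Then the ex-post implementable allocation rules are exactly those that satisfy DM. Each of them has an implementation that is also EPIR, and in which $a_i(s)$ and $b_i(s)$ are deterministic whenever $q_i(s)<1$.
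\end{theorem}

Thus the implementable set depends on $u_i$ only through the interval $D_i$, and on $v_i$ only through the order $\prec$. Suppressing $i$ and $s_{-i}$, the definition reads as follows in the leading cases.
\begin{enumerate}
\item[(a)] If $D=[m,M]$, as for piecewise linear utility with finitely many kinks, DM is exactly \eqref{kappa}.
\item[(b)] If $D=(m,M)$ with $0<m<M<\infty$, DM says that $q(s)>0$ implies both $\kappa\sup_{r\prec s}q(r)<q(s)$ and $\kappa q(s)<\inf_{r\succ s}q(r)$.
\item[(c)] If $m=0$ and $M<\infty$, DM says that $q(s)>0$ implies $\inf_{r\succ s}q(r)>0$.
\item[(d)] If $M=\infty$, DM says that $q(s)>0$ implies $q(r)>0$ for all $r\succ s$.
\end{enumerate}
Here and below, empty suprema are $0$ and empty infima are $\infty$.

Theorem 1 of \citet{GN} is contained in case (a) with $\kappa=1$. Under their assumptions, $v_i(\cdot,s_{-i})$ is constant up to a point $\ell_{v_i}(s_{-i})$ and strictly increasing after it. So $r_i\prec s_i$ holds exactly when $r_i<s_i$ and $s_i>\ell_{v_i}(s_{-i})$, and \eqref{kappa} is eventual monotonicity.

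For an example with a discount, let $u(x)=\min\{x,2x\}$, so that $\kappa=1/2$, and let the value be $1$ or $2$. The low report wins for sure and pays $1$. The high report wins with probability $1/2$, pays $2$ on winning, and receives $2$ on losing. Both reports give the low type $0$ and the high type $1$, so the mechanism is EPIC. By the theorem, no choice of payments allows the probability $1/2$ to be lowered.

The differences between the cases disappear in the closure.

\begin{corollary}\label{closure}
Under the assumptions of Theorem \ref{main}, $q$ is a uniform limit of ex-post implementable rules if and only if it satisfies \eqref{kappa}. In that case the rule with probabilities $(1-\varepsilon)q_i+\varepsilon/n$ is ex-post implementable for every $\varepsilon\in(0,1)$.
\end{corollary}

\subsection{Bounded utility}

Theorem \ref{main} leaves out utilities that are bounded above, such as those with constant absolute risk aversion. For these we characterize the rules under which no agent wins for sure. Normalize $\sup u_i=0$, let $u_i'$ be the right derivative, and put $\gamma_i=\limsup_{x\to-\infty}u_i'(x)/|u_i(x)|$.

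\begin{proposition}\label{bounded}
Let each $u_i$ be concave, strictly increasing and bounded above, and let $q_i<1$ everywhere. Then $q$ is ex-post implementable if and only if, for all $i$ and $s_{-i}$, it satisfies the condition in (c) when $\gamma_i=0$ and the condition in (d) when $\gamma_i>0$.
\end{proposition}

The restriction $q_i<1$ cannot be dropped.\footnote{For $u(x)=-e^{-x}$, report $s$ gives an agent with value $z$ a payoff of the form $-A_se^{-z}-B_s$, where $B_s\ge0$ vanishes exactly when $q(s)=1$. Multiplying the incentive constraints of $r\prec s$ by $e^{v(r)}$ and $e^{v(s)}$ and adding gives $B_s\le B_r$. So $q(r)=1$ forces $q(s)=1$.}

\subsection{Private risk attitudes}

Now let agent $i$'s utility for money depend on the signal profile, so that the seller need not know it. Call $u$ and $\tilde u$ \textbf{far apart} if $u-c\tilde u$ is unbounded for every $c>0$. Utilities with different ratios $\kappa$ are far apart, because a bounded difference makes the asymptotic slopes proportional.

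\begin{proposition}\label{private}
Let signal spaces be finite, and let all utilities be concave, strictly increasing and unbounded above. Suppose that, for all $i$ and $s_{-i}$, agent $i$'s utilities at any two of her signals are equal or far apart. A rule with $q_i<1$ everywhere is ex-post implementable if and only if, for all $i$ and $s_{-i}$, it satisfies DM within each class of signals that share a utility function.
\end{proposition}

\section{General preferences}

Condition \eqref{kappa} compares two signals at a time. We now ask for which preferences any such test can be complete.

The incentive constraints separate across agents and across profiles $s_{-i}$, so we consider one agent. Her value lies in an open interval $I\subseteq\R$. With value $z$ and payment $t$, her utility is $W(z,t)$ if she wins and $L(t)$ if she loses. We assume only that $W$ is strictly increasing in $z$ and that the range of $L$ is an unbounded interval. Mechanisms are as before. A \textbf{finite problem} is a finite set $T$ of signals with values $v:T\to I$. A rule $q:T\to[0,1]$ is \textbf{virtually implementable} if it is a limit of implementable rules.\footnote{We borrow the term from Nash implementation; see \citet{AS}. Our approximations mix $q$ with any rule that takes values in $(0,1)$ and is strictly increasing in the value. Taking that rule below $1/n$ preserves feasibility in the auction.}

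\begin{definition}
\textbf{Pairs suffice} for $(W,L)$ if, in every finite problem, a rule is virtually implementable whenever its restriction to every two signals is.
\end{definition}

For $x<z$ in $I$, define
\[
\alpha(x,z)=\inf_t\,[W(z,t)-W(x,t)],\qquad \beta(x,z)=\sup_t\,[W(z,t)-W(x,t)],
\]
and let $\kappa(x,z)=\alpha(x,z)/\beta(x,z)\in[0,1]$.

\begin{theorem}\label{general}
Suppose $\kappa(x,z)>0$ for all $x<z$. Pairs suffice if and only if the following two conditions hold.
\begin{enumerate}
\item[(i)] There are a strictly increasing $\psi:I\to\R$ and functions $m,M:I\to(0,\infty)$ such that, for all $x<z$,
\[
\alpha(x,z)=m(x)\,[\psi(z)-\psi(x)],\qquad \beta(x,z)=M(z)\,[\psi(z)-\psi(x)].
\]
\item[(ii)] For every $x\in I$, finite $F\subset I$ and $\eta>0$, there are payments $t^-$ and $t^+$ with
\begin{align*}
W(z,t^-)-W(x,t^-)&\le\alpha(x,z)+\eta&&\text{for all $z\in F$ above $x$},\\
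W(x,t^+)-W(z,t^+)&\ge\beta(z,x)-\eta&&\text{for all $z\in F$ below $x$}.
\end{align*}
\end{enumerate}
In that case, a rule in a finite problem is virtually implementable if and only if $m(v(r))\,q(r)\le M(v(s))\,q(s)$ whenever $r\prec s$.
\end{theorem}

Return to $I=\R$, $W(z,t)=u(z-t)$ and $L(t)=u(-t)$, now without concavity. Then $\kappa(x,z)$ depends only on $\delta=z-x$, and equals
\[
\kappa(\delta)=\frac{\inf_y\,[u(y+\delta)-u(y)]}{\sup_y\,[u(y+\delta)-u(y)]}.
\]
Here we can also allow this ratio to vanish.

\begin{theorem}\label{frontier}
Let $u:\R\to\R$ be continuous, strictly increasing, and unbounded above or below. Pairs suffice if and only if $\kappa(\delta)$ is a constant $\kappa$. In that case, a rule in a finite problem is virtually implementable if and only if $\kappa q(r)\le q(s)$ whenever $r\prec s$.
\end{theorem}

If $u$ is concave or convex, then $u(y+\delta)-u(y)$ is monotone in $y$, and its limits are $\delta$ times the asymptotic slopes. So $\kappa(\delta)$ is constant, and risk loving agents are covered too. For $u(y)=y+\arctan y$, on the other hand, $\kappa(\delta)=\delta/(\delta+2\arctan(\delta/2))$, and pairs do not suffice. Finally, $\kappa(\delta)\equiv1$ only for affine $u$. Among these utilities, the undiscounted characterization is therefore valid only under quasi-linearity.

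\section{Optimal allocation guarantees}

Suppose values are non-negative. A mechanism \textbf{guarantees} $\rho$ if $\sum_i q_i(s)v_i(s)\ge\rho\max_i v_i(s)$ at every $s$. This measures the quality of the allocation and ignores the risk that agents bear. With quasi-linear preferences and no single-crossing assumption, the best guarantee is $1/n$ \citep{EFFG}.

\begin{proposition}\label{welfare}
Fix utilities as in Theorem \ref{main} with a common ratio $\kappa$, let $n\ge2$, and put $\rho^*=1/(1+(n-1)\kappa)$. If $\rho<\rho^*$, then for all non-negative values bounded in own signal some EPIC and EPIR mechanism guarantees $\rho$. If $\rho>\rho^*$, there are non-negative values on $[0,1]^n$, affine and non-decreasing in each signal, for which no EPIC mechanism guarantees $\rho$.
\end{proposition}

When $\kappa=0$, the efficient allocation can thus be approached without single crossing and with signals of any dimension.

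\appendix
\section{Proofs}

Payments can be chosen separately for each $i$ and $s_{-i}$. Except in the proof of Proposition \ref{welfare}, we fix both, drop them from the notation, and use $r$ and $s$ for the agent's own signals. Let
\[
G_s(z)=q(s)\,\E u(z-a(s))+(1-q(s))\,\E u(-b(s))
\]
be the payoff from report $s$ at value $z$, and let $U(s)=G_s(v(s))$. For $r\prec s$, EPIC gives
\begin{equation}\label{pair}
G_r(v(s))-G_r(v(r))\;\le\;U(s)-U(r)\;\le\;G_s(v(s))-G_s(v(r)).
\end{equation}
The losing payments cancel from the two outer expressions. Fix a non-degenerate bounded interval $[\underline v,\overline v]$ that contains all values.

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Put
\[
\underline h(s)=\sup_{r\prec s}\,mq(r),\qquad \overline h(s)=\inf_{r\succ s}\,Mq(r).
\]
DM says that for each $s$ some $d\in D$ satisfies $\underline h(s)\le dq(s)\le\overline h(s)$.

Suppose $(q,a,b)$ is EPIC. As $a(s)$ has finite support, there are $d^-(s)\le d^+(s)$ in $D$ such that all difference quotients of $z\mapsto\E u(z-a(s))$ on $[\underline v,\overline v]$ lie between them. By \eqref{pair},
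\begin{equation}\label{slopes}
d^-(r)\,q(r)\le d^+(s)\,q(s)\qquad\text{whenever }r\prec s.
\end{equation}
Apply this to pairs $r\prec s$, to pairs $s\prec r'$, and to pairs $r\prec r'$ on opposite sides of $s$. We obtain
\[
\underline h(s)\le d^+(s)q(s),\qquad d^-(s)q(s)\le\overline h(s),\qquad \underline h(s)\le\overline h(s).
\]
So the intervals $[\underline h(s),\overline h(s)]$ and $[d^-(s)q(s),d^+(s)q(s)]$ meet. Since $D$ is an interval, DM follows.

For the converse, we place each concave function $G_s$ below a common convex function, touching it at $v(s)$. Call $(y,d)$ \emph{attainable} if it lies in the convex hull of the pairs $(u(x),e)$, where $e$ is a supergradient of $u$ at $x$. Averaging the supergradient inequalities shows that an attainable pair has a lottery $X$ with
\begin{equation}\label{tangent}
\E u(X)=y,\qquad \E u(X+w)\le y+dw\quad\text{for all }w\in\R.
\end{equation}

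\begin{claim}\label{attain}
If $m<d<M$, or if $d=m\in D$, then $(y,d)$ is attainable for all large $y$. If $m<d<M<\infty$, then $(y,d)$ is attainable for all $y$.
\end{claim}

\begin{proof}[Proof of Claim \ref{attain}]
If $m$ is a supergradient at some point, it is one at all larger points. This settles the case $d=m$, since $u$ is continuous and unbounded above.

Let $m<d<M$. The levels $y$ attainable with $d$ form an interval. Take $x<x'$ with supergradients $e>d>e'$, and put $\lambda=(e-d)/(e-e')$. The level $(1-\lambda)u(x)+\lambda u(x')$ is attainable with $d$. Fix $x$ and $e$, and let $x'\to\infty$. Since $\lambda\ge(e-d)/e$, the level tends to $\infty$. If $M<\infty$, fix $x'$ and $e'$ instead, and let $x\to-\infty$. Since $1-\lambda\ge(d-e')/M$, the level tends to $-\infty$.
\end{proof}

Call a function $h$ of the signal \emph{monotone} if $r\prec s$ implies $h(r)\le h(s)$.

\begin{claim}\label{select}
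Under DM there are a bounded monotone function $h\ge0$ and a number $K$ such that $h(s)\in q(s)D$ for all $s$, and $(y,h(s))$ is attainable whenever $q(s)=1$ and $y\ge K$.
\end{claim}

\begin{proof}[Proof of Claim \ref{select}]
Suppose $M=\infty$. Fix $d_0>m$. Let $h(s)=d_0$ if $q(s)>0$, and $h(s)=0$ otherwise. By DM, $q(r)>0$ and $r\prec s$ imply $q(s)>0$, so $h$ is monotone. If $q(s)>0$, then $d_0/q(s)\in(m,\infty)\subseteq D$. Claim \ref{attain} with $d=d_0$ provides $K$.

Suppose $M<\infty$. Define
\[
A(s)=\max\{\underline h(s),mq(s)\},\quad B(s)=\min\{\overline h(s),Mq(s)\},\quad h(s)=\tfrac12\bigl(A(s)+B(s)\bigr).
\]
If $r\prec s$, then $A(r)\le\underline h(s)\le A(s)$ and $B(r)\le\overline h(r)\le B(s)$. So $h$ is monotone. With $d$ as in DM,
\[
mq(s)\le A(s)\le dq(s)\le B(s)\le Mq(s).
\]
If $A(s)=B(s)$, then $h(s)=dq(s)$. Otherwise $mq(s)<h(s)<Mq(s)$. In both cases $h(s)\in q(s)D$.

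If $q(s)=1$, then $A(s)=m$. So either $h(s)=m\in D$ or $m<h(s)<M$. By Claim \ref{attain}, one number $K$ serves all such $s$.
\end{proof}

The next step is the usual construction of a convex payoff function \citep{Myerson,Rochet}.

\begin{claim}\label{convex}
For every bounded monotone $h\ge0$ there is a bounded function $\Phi$ on $[\underline v,\overline v]$ with $\Phi(z)\ge\Phi(v(s))+h(s)(z-v(s))$ for all $s$ and $z$.
\end{claim}

\begin{proof}[Proof of Claim \ref{convex}]
The function $H(z)=\sup\{h(r):v(r)<z\}$ is bounded and non-decreasing. It satisfies $H(z)\le h(s)$ for $z\le v(s)$ and $H(z)\ge h(s)$ for $z>v(s)$. Take $\Phi(z)=\int_{\underline v}^zH(w)\,dw$.
\end{proof}

Take $h$ and $K$ from Claim \ref{select} and $\Phi$ from Claim \ref{convex}. Add a constant to $\Phi$ so that $\Phi\ge\max\{K,u(0)\}$. We choose the payments by cases, using that $u$ is onto.

Case $q(s)=0$. Choose $b(s)$ with $u(-b(s))=\Phi(v(s))$, and set $a(s)=0$.

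Case $0<q(s)<1$. Choose $x$ at which $h(s)/q(s)$ is a supergradient. Set $a(s)=v(s)-x$, and choose $b(s)$ with $q(s)u(x)+(1-q(s))u(-b(s))=\Phi(v(s))$.

Case $q(s)=1$. Take $X$ as in \eqref{tangent} for the attainable pair $(\Phi(v(s)),h(s))$. Set $a(s)=v(s)-X$ and $b(s)=0$.

In each case $G_s(v(s))=\Phi(v(s))$, and for all $z\in[\underline v,\overline v]$,
\begin{equation}\label{envelope}
G_s(z)\le\Phi(v(s))+h(s)(z-v(s))\le\Phi(z).
\end{equation}
Hence $G_s(v(r))\le\Phi(v(r))=G_r(v(r))$ for all $r$ and $s$, which is EPIC. Since $\Phi\ge u(0)$, the mechanism is EPIR.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{closure}}]
DM implies \eqref{kappa}, which is preserved in the limit. Conversely, let $q$ satisfy \eqref{kappa}, and put $q'=(1-\varepsilon)q+\varepsilon/n$. If $m=M$ or $M=\infty$, then $q'$ satisfies DM by (a) or (d). Otherwise,
\[
Mq'(r')-mq'(r)\ge(M-m)\varepsilon/n>0\qquad\text{whenever $r\prec r'$ or $r=r'$}.
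\]
So the numbers $A(s)$ and $B(s)$ of Claim \ref{select}, formed from $q'$, satisfy $A(s)<B(s)$. Their midpoint equals $dq'(s)$ for some $d\in(m,M)$, which gives DM.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{bounded}}]
The range of $u$ is now $(-\infty,0)$. Inequalities \eqref{slopes} and \eqref{tangent} and Claim \ref{convex} did not use that $u$ is unbounded above.

Let $(q,a,b)$ be EPIC, let $q(s)>0$, and let $r\succ s$. Then $q(r)>0$ by \eqref{slopes}. Suppose also that $\gamma=0$. Put $\Lambda=\overline v-\underline v$ and $X=v(r)-a(r)$. By \eqref{pair} and concavity,
\[
0<d^-(s)q(s)\le q(r)\,\E u'(X-\Lambda),\qquad q(r)\,\E|u(X)|\le|U(r)|\le|U(s)|.
\]
Given $\varepsilon\in(0,1)$, choose $x_0$ with $u'\le\varepsilon|u|$ on $(-\infty,x_0]$. For $x\le x_0$, integrating $u'/|u|$ gives $|u(x-\Lambda)|\le e^{\Lambda}|u(x)|$. Therefore
\[
u'(x-\Lambda)\le\varepsilon e^{\Lambda}|u(x)|+u'(x_0-\Lambda)\qquad\text{for all }x\in\R.
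\]
It follows that $d^-(s)q(s)\le\varepsilon e^{\Lambda}|U(s)|+u'(x_0-\Lambda)\,q(r)$. For small $\varepsilon$ this is a positive lower bound on $q(r)$ that does not depend on $r$.

For the converse, it is enough to find a bounded monotone $h\ge0$ that vanishes where $q$ does, together with attainable pairs $(y(s),h(s)/q(s))$ for $q(s)>0$, such that $q(s)y(s)$ is bounded. To see this, put $y(s)=0$ where $q(s)=0$. Lower the function $\Phi$ of Claim \ref{convex} by a constant until $\Phi(v(s))<q(s)y(s)$ for all $s$. Where $q(s)>0$, set $a(s)=v(s)-X$ with $X$ from \eqref{tangent}. Solve $(1-q(s))u(-b(s))=\Phi(v(s))-q(s)y(s)$ for $b(s)$. Then \eqref{envelope} holds, with equality at $z=v(s)$.

Let $d_0=u'(0)$. If $\gamma=0$, take $h(s)=d_0\min\{q(s),\inf_{r\succ s}q(r)\}$, which is monotone. For $q(s)>0$, the number $d=h(s)/q(s)$ lies in $(0,d_0]$. So $u(x)-dx$ has a maximizer $x\ge0$, and $y(s)=u(x)$ satisfies $|y(s)|\le|u(0)|$.

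If $\gamma>0$, take $h(s)=d_0$ where $q(s)>0$ and $h(s)=0$ elsewhere. This is monotone by (d). Fix $c\in(0,\gamma)$. For $q(s)>0$ there is $x$ with $u'(x)\ge c|u(x)|\ge d_0/q(s)$. Choose $\lambda\in[0,1]$ with $(1-\lambda)d_0+\lambda u'(x)=d_0/q(s)$, and let $y(s)=(1-\lambda)u(0)+\lambda u(x)$. Then $\lambda|u(x)|\le d_0/(cq(s))$, so $q(s)|y(s)|\le|u(0)|+d_0/c$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{private}}]
Necessity follows from Theorem \ref{main} applied to each class. For sufficiency we separate the classes by large side bets, as \citet{CM} separate types by their beliefs. Let $u^1,\ldots,u^k$ be the distinct utilities. We may assume $k\ge2$.

\begin{claim}\label{bets}
For every $K$ there are lotteries $Y_1,\ldots,Y_k$ with $\E u^j(Y_j)-\E u^j(Y_l)>K$ for all $j\ne l$.
\end{claim}

\begin{proof}[Proof of Claim \ref{bets}]
The vectors of these differences form a convex set. If the claim fails, separation gives weights $\pi_{jl}\ge0$ for $j\neq l$, not all zero, such that
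\[
\sum_{j\ne l}\pi_{jl}\bigl[u^j(x_j)-u^j(x_l)\bigr]=\sum_lH_l(x_l),\qquad H_l:=\Bigl(\sum_{j\ne l}\pi_{lj}\Bigr)u^l-\sum_{j\ne l}\pi_{jl}u^j,
\]
is bounded above on $\R^k$. Each $H_l$ is then bounded above. As $\sum_lH_l\equiv0$, each is bounded.

Draw an arc from $j$ to $l$ when $\pi_{jl}>0$, and discard isolated vertices. Let $R$ be a strongly connected component that no arc enters. The function $\sum_{l\in R}H_l=\sum_{j\in R}\sum_{l\notin R}\pi_{jl}u^j$ is bounded, while every $u^j$ tends to $\infty$. So no arc leaves $R$ either, and $|R|\ge2$.

The row vector $(H_l(x))_{l\in R}$ equals $-(u^j(x))_{j\in R}\,Q$, where $Q$ is the generator of the irreducible Markov chain on $R$ with rates $\pi_{jl}$. The left kernel of $Q$ is spanned by its stationary distribution $c$, which is strictly positive. Hence $(u^j(x))_{j\in R}$ stays within a bounded distance of the line $\R c$. So $u^j/c_j-u^l/c_l$ is bounded for $j,l\in R$, although distinct utilities are far apart. This is a contradiction.
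\end{proof}

Choose $\eta>0$ with $q(s)+\eta<1$ for all $s$. In each class, repeat the construction of Theorem \ref{main}, with weight $1-q(s)-\eta$ in place of $1-q(s)$ on the losing payment $b(s)$. With the remaining probability $\eta$, a report in class $j$ loses and receives $Y_j$. This adds the same term to the payoff from every report in a class, so the constraints within classes hold. There are finitely many constraints across classes, and Claim \ref{bets} with $K$ large satisfies them all.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{general}}]
Now $G_s(z)=q(s)\E W(z,a(s))+(1-q(s))\E L(b(s))$. Inequality \eqref{pair} still holds. For an implementable rule and $r\prec s$ it gives
\begin{equation}\label{bounds}
q(r)\,\alpha(v(r),v(s))\le U(s)-U(r)\le q(s)\,\beta(v(r),v(s)).
\end{equation}
For $x<y<z$, the definitions give
\begin{equation}\label{additive}
\alpha(x,z)\ge\alpha(x,y)+\alpha(y,z),\qquad \beta(x,z)\le\beta(x,y)+\beta(y,z),
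\end{equation}
and therefore
\begin{equation}\label{mult}
\kappa(x,z)\ge\min\{\kappa(x,y),\kappa(y,z)\}\ge\kappa(x,y)\,\kappa(y,z).
\end{equation}

Call $q$ \emph{admissible} if $\kappa(v(r),v(s))\,q(r)\le q(s)$ whenever $r\prec s$. Call it \emph{strictly admissible} if these inequalities are strict and $0<q<1$. Every admissible rule is a limit of strictly admissible ones: mix it with a rule that takes values in $(0,1)$ and is strictly increasing in the value. The next two claims do not use the assumption $\kappa>0$.

\begin{claim}\label{finite}
In a finite problem, let $q<1$. Suppose there are lotteries $a(s)$ and a function $\Phi$ on $v(T)$ with
\[
q(s)\,\E[W(z,a(s))-W(v(s),a(s))]\le\Phi(z)-\Phi(v(s))\qquad\text{for all }s\in T,\ z\in v(T).
\]
Then $q$ is implementable.
\end{claim}

\begin{proof}[Proof of Claim \ref{finite}]
The range of $L$ contains a half-line. So, after adding a suitable constant to $\Phi$, we can choose each $b(s)$ to make $G_s(v(s))=\Phi(v(s))$. Then $G_s\le\Phi$ on $v(T)$ for every $s$, which gives EPIC.
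\end{proof}

\begin{claim}\label{two}
A rule is admissible if and only if its restriction to every two signals is virtually implementable.
\end{claim}

\begin{proof}[Proof of Claim \ref{two}]
Admissibility is necessary by \eqref{bounds}. Conversely, it is enough to implement a strictly admissible rule on two signals $r$ and $s$. If their values coincide, Claim \ref{finite} applies trivially. Let $x=v(r)<v(s)=z$. Since $q(r)\alpha(x,z)<q(s)\beta(x,z)$, there are payments with
\[
q(r)[W(z,a(r))-W(x,a(r))]\le q(s)[W(z,a(s))-W(x,a(s))].
\]
Choose $\Phi(z)-\Phi(x)$ between the two sides and apply Claim \ref{finite}.
\end{proof}

So pairs suffice exactly when every admissible rule is virtually implementable.

\emph{Necessity of (i).} Suppose pairs suffice. Take three signals with values $x<y<z$, and write a rule as $(q_x,q_y,q_z)$. By \eqref{bounds} and the finiteness of $\beta$, every virtually implementable rule satisfies
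\begin{align}
q_x\alpha(x,z)&\le q_y\beta(x,y)+q_z\beta(y,z),\label{cycle1}\\
q_x\alpha(x,y)+q_y\alpha(y,z)&\le q_z\beta(x,z).\label{cycle2}
\end{align}
The rule $(1,\kappa(x,y),\kappa(x,z))$ is admissible by \eqref{mult}. Inserting it in \eqref{cycle1} gives
\begin{equation}\label{half}
\alpha(x,z)\le\alpha(x,y)+\kappa(x,z)\beta(y,z).
\end{equation}
The rule $(\kappa(y,z),\kappa(x,z),\kappa(y,z)\kappa(x,z))$ is also admissible by \eqref{mult}. Inserting it in \eqref{cycle2} and dividing by $\kappa(y,z)$ gives the reverse of \eqref{half}. Hence
\[
\alpha(x,z)-\alpha(x,y)=\kappa(x,z)\beta(y,z)\qquad\text{for all }x<y<z.
\]
Let $w<x<y<z$. Apply this identity to $(w,x,z)$, $(w,y,z)$ and $(w,x,y)$. The first left side is the sum of the other two, so
\begin{equation}\label{four}
\kappa(w,z)\beta(x,z)=\kappa(w,z)\beta(y,z)+\kappa(w,y)\beta(x,y).
\end{equation}
Thus $\kappa(w,y)/\kappa(w,z)=[\beta(x,z)-\beta(y,z)]/\beta(x,y)$. Any two points below $y$ lie below a common $x<y$. So the ratio $\kappa(w,y)/\kappa(w,z)$ is the same for all $w<\min\{y,z\}$.

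Fix $y_0\in I$ and define $M(z)=\kappa(w,y_0)/\kappa(w,z)$, using any $w<\min\{y_0,z\}$. Then $\kappa(w,y)/\kappa(w,z)=M(z)/M(y)$ for $w<\min\{y_0,y,z\}$, and hence for all $w<\min\{y,z\}$. So $\kappa(w,z)M(z)$ does not depend on $z>w$. Call it $m(w)$. Equation \eqref{four} becomes
\[
\frac{\beta(x,z)}{M(z)}=\frac{\beta(y,z)}{M(z)}+\frac{\beta(x,y)}{M(y)}.
\]
The positive function $\beta(x,z)/M(z)$ is therefore additive over adjacent intervals. It thus equals $\psi(z)-\psi(x)$ for some strictly increasing $\psi$. Together with $\kappa(x,z)=m(x)/M(z)$, this is (i).

\emph{Necessity of (ii).} Take one signal for $x$ and one for each $z\in F$ above $x$. The rule with $q_x=1$ and $q_z=\kappa(x,z)$ is admissible by \eqref{mult}. Let $q^k\to q$ be implementable, with winning lottery $a^k$ at $x$. By \eqref{pair},
\[
q^k_x\,\E[W(z,a^k)-W(x,a^k)]\le q^k_z\,\beta(x,z)\longrightarrow\alpha(x,z).
\]
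So the expectation of $\sum_z[W(z,a^k)-W(x,a^k)-\alpha(x,z)]$ tends to zero. Each term is non-negative. For large $k$, some payment in the support of $a^k$ therefore serves as $t^-$.

Next take one signal for $x$ and one for each $z\in F$ below $x$. Let $q_x=c$ and $q_z=c/\kappa(z,x)$, with $c>0$ small enough that these are probabilities. This rule is admissible by \eqref{mult}. For implementable $q^k\to q$, with winning lottery $a^k$ at $x$,
\[
q^k_x\,\E[W(x,a^k)-W(z,a^k)]\ge q^k_z\,\alpha(z,x)\longrightarrow c\,\beta(z,x).
\]
The same argument, applied to the non-negative terms $\beta(z,x)-W(x,a^k)+W(z,a^k)$, gives $t^+$.

\emph{Sufficiency.} Assume (i) and (ii). Substituting (i) in \eqref{additive} shows that $m$ and $M$ are non-increasing. Also $m(x)\le M(z)\le M(x)$ for $z>x$.

Take a finite problem whose set of values is $F=\{z_1<\dots<z_k\}$. Let $x\in F$ and $\eta>0$, and take $t^\pm$ from (ii). For every $z\in F$,
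\begin{align*}
W(z,t^-)-W(x,t^-)&\le m(x)[\psi(z)-\psi(x)]+\eta,\\
W(z,t^+)-W(x,t^+)&\le M(x)[\psi(z)-\psi(x)]+\eta.
\end{align*}
The first inequality is (ii) when $z>x$. When $z<x$, its left side is at most $-\alpha(z,x)$, and $m(z)\ge m(x)$. The second is (ii) when $z<x$. When $z>x$, its left side is at most $\beta(x,z)$, and $M(z)\le M(x)$. Mixing $t^-$ and $t^+$, we obtain for each $d\in[m(x),M(x)]$ a lottery $a$ with
\begin{equation}\label{line}
\E[W(z,a)-W(x,a)]\le d\,[\psi(z)-\psi(x)]+\eta\qquad\text{for all }z\in F.
\end{equation}

Let $q$ be strictly admissible, so that $m(v(r))q(r)<M(v(s))q(s)$ for $r\prec s$. For $\theta>0$, put
\[
h(s)=\max\bigl\{m(v(r))\,q(r)+\theta\,(v(s)-v(r)):\ r\prec s\text{ or }r=s\bigr\}.
\]
Then $h(r)<h(s)$ whenever $r\prec s$. For small $\theta$, also $h(s)/q(s)\in[m(v(s)),M(v(s))]$ for all $s$. Choose $\Phi$ on $F$ so that, for each $j<k$,
\[
\max_{v(r)\le z_j}h(r)<\frac{\Phi(z_{j+1})-\Phi(z_j)}{\psi(z_{j+1})-\psi(z_j)}<\min_{v(s)>z_j}h(s).
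\]
Summing over consecutive values gives $h(s)[\psi(z)-\psi(v(s))]<\Phi(z)-\Phi(v(s))$ for all $z\ne v(s)$ in $F$. Take $\eta$ below the smallest slack in these finitely many inequalities. Take $a(s)$ from \eqref{line} with $x=v(s)$ and $d=h(s)/q(s)$. By Claim \ref{finite}, $q$ is implementable.

So the virtually implementable rules are exactly the admissible ones. Since $\kappa(x,z)=m(x)/M(z)$, this also proves the last assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{frontier}}]
Write $\alpha(\delta)$ and $\beta(\delta)$ for $\alpha(x,x+\delta)$ and $\beta(x,x+\delta)$. Both are non-decreasing. By \eqref{additive}, $\alpha$ is superadditive and $\beta$ is subadditive. In particular, $\beta$ is either finite everywhere or infinite everywhere.

Suppose pairs suffice. If $\beta\equiv\infty$ or $\alpha\equiv0$, then $\kappa\equiv0$. So let $\beta$ be finite and let $\alpha(\delta')>0$ for some $\delta'$.

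Assume first that $\alpha(\delta)=0$ for some $\delta>0$. The proof of \eqref{half} used only that $\beta$ is finite. At $(0,\delta,\delta+\delta')$ it gives $\alpha(\delta+\delta')\le\kappa(\delta+\delta')\beta(\delta')$. As $\alpha(\delta+\delta')>0$, this says $\beta(\delta+\delta')\le\beta(\delta')$. Repeating the step with $\delta'+\delta,\ \delta'+2\delta,\ldots$ in place of $\delta'$ shows that $\beta$ is bounded. This is impossible, because $u$ is unbounded.

Hence $\kappa>0$ everywhere. By Theorem \ref{general} and its proof, $\kappa(z-x)=m(x)/M(z)$ with $M$ non-increasing. Taking $x=-\delta$ gives
\[
\kappa(\delta+z)/\kappa(\delta)=M(0)/M(z)\ge1\qquad\text{for all }\delta,z>0.
\]
Iterating, $\kappa(\delta+kz)=(M(0)/M(z))^k\,\kappa(\delta)$ for every positive integer $k$. Since $\kappa\le1$, the ratio equals $1$. So $\kappa$ is constant.

Conversely, suppose $\kappa$ is a positive constant. Then $\beta=\alpha/\kappa$ is both subadditive and superadditive. Being monotone, it is linear. So $\alpha(\delta)=m\delta$ and $\beta(\delta)=M\delta$ for constants $m$ and $M$, and (i) holds with $\psi(z)=z$. For (ii), take a bounded interval containing $F\cup\{x\}$. Choose $t^-$ so that the increment of $W(\cdot,t^-)$ over this interval is at most $m$ times its length plus $\eta$. The increment over any piece is at least $m$ times the length of that piece. So the excess on each subinterval is at most $\eta$. The choice of $t^+$ is symmetric, and Theorem \ref{general} applies.

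Finally suppose $\kappa\equiv0$. It is enough to implement every rule with $0<q<1$ in a finite problem. Let the values be $z_1<\dots<z_k$, and write
\[
g_j(s)=q(s)\,\E[u(z_{j+1}-a(s))-u(z_j-a(s))]>0.
\]
We choose the lotteries so that $g_j(r)\le g_j(s)$ for all $j$ and all $r\prec s$.

Case $\beta\equiv\infty$. Treat the signals in increasing order of value. For each $j$ some payment makes the $j$th increment as large as we wish. The uniform lottery over such payments makes all $g_j(s)$ exceed the numbers already chosen.

Case $\alpha\equiv0$. Treat the signals in decreasing order of value. Some payment makes the increment over $[z_1,z_k]$, and hence every $g_j(s)$, smaller than the numbers already chosen.

In both cases, choose $\Phi(z_{j+1})-\Phi(z_j)$ between $\max_{v(r)\le z_j}g_j(r)$ and $\min_{v(s)>z_j}g_j(s)$. Summing over consecutive values verifies the hypothesis of Claim \ref{finite}.
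\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{welfare}}]
Give probability $\rho^*$ to one agent with the highest value, and $\kappa\rho^*$ to each other agent. These probabilities sum to one and lie in $[\kappa\rho^*,\rho^*]$, so \eqref{kappa} holds. By Corollary \ref{closure} and Theorem \ref{main}, an EPIC and EPIR mechanism guarantees $(1-\varepsilon)\rho^*$ for each $\varepsilon\in(0,1)$.

For the upper bound we adapt an example of \citet{EFFG}. For $0<\varepsilon<1/2$, let
\[
v_i(s)=\varepsilon s_i+\prod_{j\ne i}s_j\quad(i<n),\qquad v_n(s)=\frac1\varepsilon\prod_{j<n}s_j.
\]
Suppose an EPIC mechanism guarantees $\rho$. Let $i<n$, and consider the profile at which $s_i=0$ and all other signals are $1$. Agent $i$ has value $1$ and the others have value at most $\varepsilon$, so $q_i\ge\rho-\varepsilon$ there. Raising $s_i$ to $1$ strictly raises her value. By \eqref{kappa}, $q_i(1,\ldots,1)\ge\kappa(\rho-\varepsilon)$.

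At $(1,\ldots,1)$, agent $n$ has value $1/\varepsilon$ and the others have value $1+\varepsilon<2$. So $q_n(1,\ldots,1)\ge\rho-2\varepsilon$. Feasibility gives $(1+(n-1)\kappa)(\rho-2\varepsilon)\le1$, which fails for small $\varepsilon$ when $\rho>\rho^*$.
\end{proof}

\end{spacing}
\end{document}
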